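\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\mb}{\mathbf}
\newcommand{\game}{\mathfrak{G}}
\newcommand{\strat}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\gauss}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\He}{He}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title[Gaussian and Non-Gaussian Equilibria]{Gaussian and Non-Gaussian Equilibria\\ of Rate Games in Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rate maximization games in Gaussian interference channels are usually analyzed under the assumption that all codebooks are Gaussian. We let each user choose an arbitrary input law under an average power constraint, with interference treated as noise. We show that a water-filling profile is the only Nash equilibrium in three cases: two users in a parallel channel with weak interference on every carrier, at all powers; any number of users in a MIMO channel with invertible direct links and worst-case SINRs of at least $(1+\sqrt5)/2$; and any number of users in a flat channel with SINRs of at least $1$. In the last case, asynchronous best responses converge as well. On the other hand, non-Gaussian equilibria do exist. We construct them at low SNR in every real scalar two-user channel whose normalized cross gains satisfy $|ab|>1$ and, for suitable powers and noise levels, in four-user rings with arbitrarily small cross gains. The spectral radius conditions which ensure uniqueness for Gaussian codebooks therefore do not ensure it for general ones.
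\end{abstract}

\maketitle

\section{Introduction}

When wireless links share a band without a coordinator, each of them can be expected to maximize its own rate against the interference that it measures. Game theory predicts that the network will then operate at a Nash equilibrium. The value of this prediction depends on \emph{a}) whether the equilibrium is unique; \emph{b}) whether distributed updates reach it; and \emph{c}) whether the answers survive when the users are given more freedom than the model allows them.

The first two questions have been studied at length for the \emph{water-filling game}, in which users transmit Gaussian signals and choose only their spectra or covariance matrices. For the interference channel (IC), a line of work that includes \cite{YGC,LP,SPB-it,SPB-jsac} shows that the equilibrium is unique, and that iterative water-filling finds it, when a matrix of normalized cross gains has spectral radius less than $1$. Mertikopoulos, Belmega, Moustakas and Lasaulce \cite{MBML} showed that conditions of this type are not necessary: they fail in the parallel multiple access channel (MAC), whose equilibrium is nevertheless almost surely unique. They also asked how much of their analysis carries over to the IC.

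Our subject is the third question. The usual reason for restricting attention to Gaussian signals is that they are best responses to Gaussian interference. This shows that water-filling equilibria remain equilibria when arbitrary input laws are allowed, but it does not exclude other equilibria. Scutari, Palomar and Barbarossa point out that these may exist, and leave them aside \cite[footnote~4]{SPB-it}. To our knowledge, no such equilibrium has been exhibited in a Gaussian IC, and none has been ruled out when distinct receivers interfere with each other.

The issue matters because non-Gaussian signals are useful in the IC. Gaussian inputs do not exhaust the limiting expressions for multi-user capacity regions \cite{CV}. When interference is treated as noise, Hermite perturbations can raise the sum rate \cite{AZ}, and inputs with a discrete component come close to the two-user capacity region \cite{DTD}. These are cooperative gains, and the question is whether selfish users can sustain them. Berry and Tse \cite{BT} do treat selfish users with arbitrary codes, but their receivers may decode the interference and their equilibria are approximate, which leads to a whole region of equilibrium rates. We keep the exact equilibria and the single-user decoding of \cite{SPB-it,MBML}, and we remove only the restriction on the input laws.

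In this paper, we first show that the unrestricted game has a unique equilibrium, necessarily Gaussian, in the following cases:
\begin{enumerate}
\item two users in a parallel IC with weak interference on every carrier, whatever their powers (Theorem~\ref{thm:two});
\item any number of users in a MIMO IC with invertible direct links, if every worst-case signal to interference-plus-noise ratio (SINR) is at least $(1+\sqrt5)/2$, or about $2.1$~dB (Theorem~\ref{thm:mimo});
\item any number of users in a flat IC, if every SINR is at least $0$~dB; here totally asynchronous best responses also converge (Theorem~\ref{thm:flat}).
\end{enumerate}
The natural approach would be to show that best responses contract some distance between input laws. This is difficult, because a best response solves an ill-posed deconvolution problem. We work with the \emph{output} laws instead. A user can transmit a synthetic copy of the disturbance that his interferers face at their own receivers. His output then becomes a noisy combination of their outputs, and the entropy power inequality makes it closer to a Gaussian than the worst of them.

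We then show that some hypothesis of this kind is needed. Every real scalar two-user IC whose normalized cross gains satisfy $|ab|>1$ has, at low SNR, an equilibrium in which one user's signal is almost binary (Theorem~\ref{thm:strong}). For the symmetric channel, uniqueness at all powers thus has a sharp threshold, located at the cross gain for which the IC becomes a MAC. Moreover, four-user rings with \emph{arbitrarily small} cross gains have non-Gaussian equilibria for suitable powers and noise levels (Theorem~\ref{thm:ring}). So the spectral radius conditions, which by \cite{MBML} are not necessary for uniqueness, cease to be sufficient once the codebooks are free.

\subsection*{Notational Conventions}
Matrices are written in bold, $\|\cdot\|$ is the operator norm and $\rho(\cdot)$ is the spectral radius. The indices $k,\ell$ refer to users and $\alpha$ to carriers. We write $h$ for differential entropy and $D(\cdot\|\cdot)$ for relative entropy, and we identify a random vector with its law where convenient. Signals and noises that are added together are independent. Gaussian input laws may be degenerate, and convergence of laws is weak convergence.

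\section{The System Model}

We consider $K$ transmitter--receiver pairs with signals in $\R^n$. The direct channel matrices are assumed invertible, so that after equalization receiver $k$ observes
\begin{equation}
Y_k=X_k+W_k,\qquad W_k=\sum\nolimits_{\ell\ne k}\mb C_{k\ell}X_\ell+Z_k,
\end{equation}
where $Z_k\sim\gauss(0,\mb N_k)$ and $\mb N_k$ is positive definite. This defines the following game $\game$:
\begin{enumerate}
\item The \emph{players} are the users $k=1,\dots,K$.
\item The \emph{strategy space} $\strat_k$ consists of all laws on $\R^n$ with $\E|X_k|^2\le nP_k$, where $P_k>0$.
\item The \emph{payoff} of user $k$ is the rate $I(X_k;Y_k)=h(Y_k)-h(W_k)$.
\end{enumerate}
This rate is achievable by a receiver that knows the law of the interference and treats it as noise. A best response of user $k$ is simply a maximizer of $h(Y_k)$ over $\strat_k$.

We call an equilibrium \emph{Gaussian} if all its inputs are Gaussian. By the maximum entropy property of Gaussian laws, these are exactly the equilibria of the water-filling game. Put $s_{kk}=0$ and
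\begin{equation}
s_{k\ell}=\|\mb C_{k\ell}\|^2,\quad \sigma_k^2=\|\mb N_k\|,\quad
L_k=\sum\nolimits_\ell s_{k\ell}P_\ell,\quad
\Gamma_k=\frac{P_k}{\sigma_k^2+L_k}.
\end{equation}
We call $\Gamma_k$ the \emph{worst-case SINR} of user $k$: it is computed with uniform power, and with the noise and each cross link taken in their least favorable direction. The standard condition for uniqueness of the Gaussian equilibrium is $\rho(\mb S)<1$, where $\mb S=(s_{k\ell})$ \cite{SPB-jsac}.

The channel is \emph{parallel} if all the matrices $\mb C_{k\ell}$ and $\mb N_k$ are diagonal. It is \emph{flat} if $\mb C_{k\ell}\mb C_{k\ell}^{T}=s_{k\ell}\mb I$ and $\mb N_k=\sigma_k^2\mb I$, in which case $\Gamma_k$ is the usual SINR. Flat channels include real and complex scalar channels used over blocks of any length.

\begin{lemma}\label{lem:cont}
If $Z$ is a nondegenerate Gaussian vector, then $S\mapsto h(S+Z)$ is continuous on every set of laws with bounded second moments.
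\end{lemma}

\begin{proof}
Along a convergent sequence of such laws, the densities $f$ of $S+Z$ are uniformly bounded and converge pointwise. By separating the cases $f(y)\ge e^{-|y|}$ and $f(y)<e^{-|y|}$, we get $f|\log f|\le(C+|y|)f+e^{-|y|/2}$. The tails of the entropy integrals are therefore uniformly small, and bounded convergence applies on balls.
\end{proof}

The sets $\strat_k$ are convex and compact, and each payoff is continuous and concave in its owner's law. Hence the best response correspondences have closed graphs, and $\game$ has an equilibrium by Glicksberg's theorem \cite{Gl}. The same theorem applies if each $\strat_k$ is replaced by a nonempty compact convex subset.

\section{Equilibrium Analysis}

We will use four classical facts; see \cite{DCT} for the first three and \cite{Cr} for the last. Let $Y$ have a finite second moment, a nondegenerate Gaussian summand and density $f$, and put $J(Y)=\E|\nabla\log f(Y)|^2$.
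\begin{itemize}
\item \emph{De Bruijn's identity:} $\frac{d}{dt}h(Y+\sqrt t\,G)|_{t=0}=J(Y)/2$ for $G\sim\gauss(0,\mb I)$.
\item \emph{The Cram\'er--Rao inequality:} $J(Y)\,\E|Y|^2\ge n^2$.
\item \emph{The entropy power inequality:} $h(\sum_i\sqrt{r_i}\,Y_i)\ge\sum_ir_ih(Y_i)$ for independent vectors with finite entropies and second moments, if $r_i\ge0$ and $\sum_ir_i=1$.
\item \emph{Cram\'er's theorem:} if a sum of independent random vectors is Gaussian, then so is each summand.
\end{itemize}

\subsection{Nash Equilibrium Conditions}

Consider one user who faces a disturbance $W=U+Z$, where $U$ is centered with finite second moment and $Z\sim\gauss(0,\mb N)$ is nondegenerate. Given an input $X$ with finite second moment, let $f$ be the density of $Y=X+W$ and let $\varphi=-\log f$.

The function $\varphi$ is smooth and bounded below, and $\varphi(y)\le C(1+|y|^2)$ by Jensen's inequality. Since $\frac12y^T\mb N^{-1}y-\varphi(y)$ is convex, it follows that $\nabla\varphi$ grows at most linearly. Thus $x\mapsto\E\varphi(x+W)$ is continuously differentiable, with gradient $\E\nabla\varphi(x+W)$. The next lemma is the familiar optimality condition for capacity-achieving inputs (cf.\ \cite{Sm}).

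\begin{lemma}\label{lem:kkt}
Let $\cC$ be a convex set of laws with finite second moments which contains all point masses, and let $\pi$ be a continuous function which is integrable under each of these laws. If $X$ maximizes $h(X+W)-\E\pi(X)$ over $\cC$, then
\[
v(x)=\E\varphi(x+W)-\pi(x)
\]
attains its global maximum, equal to $h(Y)-\E\pi(X)$, at every point of the support of $X$.
\end{lemma}

\begin{proof}
Let $g$ be the density of $x+W$, and let $f_t=(1-t)f+tg$ for $0<t<1$. Since $-\int f\log f_t\ge h(f)$, we have $h(f_t)\ge(1-t)h(f)-t\int g\log f_t$. Optimality of $X$ then gives
\[
-\int g\log f_t-\pi(x)\le h(f)-\E\pi(X)=\E v(X).
\]
Letting $t\to0$, Fatou's lemma yields $v(x)\le\E v(X)$ for every $x$. Equality must hold almost surely under the law of $X$, and hence on its support.
\end{proof}

It follows that every best response has a ``water level'', even when the interference is not Gaussian.

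\begin{lemma}\label{lem:level}
Let $X$ maximize $h(X+W)$ subject to $\E|X|^2\le nP$. Then $X$ is centered, $\E|X|^2=nP$, and there is a number $w$ with
\begin{equation}\label{eq:level}
P\le w\le P+\E|W|^2/n
\end{equation}
such that $X$ maximizes $h(X+W)-\E|X|^2/(2w)$ among all laws with finite second moment. In particular, $X$ minimizes $D(X+W\|\gauss(0,w\mb I))$ among all such laws that are centered.
\end{lemma}

\begin{proof}
Adding a small Gaussian vector strictly increases the entropy, so the constraint is tight. Subtracting a nonzero mean would free some power, so $X$ is centered. The optimal value is a concave, increasing and unbounded function of the power budget, so it has a positive supergradient $1/(2w)$ at $nP$. This gives the optimality claims.

To prove \eqref{eq:level}, we bound $J(Y)$ from both sides. Comparing $X$ with $X+\sqrt t\,G$ gives $J(Y)\le n/w$, and the Cram\'er--Rao inequality turns this into the upper bound on $w$. By Lemma~\ref{lem:kkt}, $\nabla v$ vanishes on the support of $X$, that is, $\E[\nabla\varphi(Y)\,|\,X]=X/w$. Hence $nP/w^2\le J(Y)\le n/w$, which is the lower bound.
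\end{proof}

\subsection{Uniqueness by Imitation}

The following consequence of the entropy power inequality will provide all of our contractions. We write $\gamma=\gauss(0,\mb I)$.

\begin{lemma}\label{lem:contract}
Let $Y_1,\dots,Y_m$ be independent and centered, with finite second moments and $D(Y_i\|\gamma)<\infty$. Suppose that the numbers $r_i=\|\mb R_i\|^2$ satisfy $\sum_ir_i\le1$, and let $G\sim\gauss(0,\mb I-\sum_i\mb R_i\mb R_i^T)$. Then
\[
D\Big(\sum\nolimits_i\mb R_iY_i+G\,\Big\|\,\gamma\Big)\le\sum\nolimits_ir_iD(Y_i\|\gamma).
\]
\end{lemma}

\begin{proof}
We may assume that all $r_i>0$. Let $Y_i'=r_i^{-1/2}\mb R_iY_i+G_i$ with $G_i\sim\gauss(0,\mb I-\mb R_i\mb R_i^T/r_i)$. This channel preserves $\gamma$, so $D(Y_i'\|\gamma)\le D(Y_i\|\gamma)$ by data processing. The vector in the statement has the law of $\sum_i\sqrt{r_i}\,Y_i'+(1-\sum_ir_i)^{1/2}G_0$ with $G_0\sim\gamma$. Now apply the entropy power inequality and the identity $D(Y\|\gamma)=\frac12\E|Y|^2-h(Y)+\frac n2\log2\pi$.
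\end{proof}

We begin with two users in a parallel channel, and write
\[
\mb C_{12}=\mb A=\diag(a_\alpha),\qquad \mb C_{21}=\mb B=\diag(b_\alpha),\qquad \mb N_k=\diag(\sigma_{k\alpha}^2).
\]
As usual, the interference is called \emph{weak} if each transmitter is heard better at his own receiver than at the other one:
\begin{equation}\label{eq:weak}
a_\alpha^2\sigma_{2\alpha}^2<\sigma_{1\alpha}^2\quad\text{and}\quad
b_\alpha^2\sigma_{1\alpha}^2<\sigma_{2\alpha}^2\qquad\text{for every carrier }\alpha.
\end{equation}
This implies $|a_\alpha b_\alpha|<1$, but it does not imply $\rho(\mb S)<1$.

\begin{theorem}\label{thm:two}
In a two-user parallel channel satisfying \eqref{eq:weak}, the game $\game$ has a unique Nash equilibrium for all $P_1,P_2$. It is Gaussian, with independent signals on different carriers.
\end{theorem}

\begin{proof}
The idea is that if user 1 transmits $\mb A\mb BX_1$ in place of $X_1$, his output becomes a degraded version of the output of user 2. Since this deviation need not use the right amount of power, we evaluate it with the help of the water levels.

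Let $(X_1,X_2)$ be an equilibrium, with water levels $w_1,w_2$. On each carrier, whose index we suppress, the equations
\begin{equation}\label{eq:wf}
q_1=[w_1-\sigma_1^2-a^2q_2]_+,\qquad q_2=[w_2-\sigma_2^2-b^2q_1]_+
\end{equation}
have a unique solution, because $a^2b^2<1$. Put
\[
V_1=q_1+a^2q_2+\sigma_1^2,\qquad V_2=q_2+b^2q_1+\sigma_2^2,\qquad e_k=1/w_k-1/V_k.
\]
Then $e_k\ge0$ and $e_kq_k=0$. Let $\gamma_k=\gauss(0,\diag(V_{k\alpha}))$ and $D_k=D(Y_k\|\gamma_k)<\infty$. By Lemma~\ref{lem:level}, $X_1$ minimizes
\begin{equation}\label{eq:cost}
D(X+W_1\|\gamma_1)+\tfrac12\sum\nolimits_\alpha e_{1\alpha}\E X_\alpha^2
\end{equation}
over centered laws, since \eqref{eq:cost} differs from $\E|X|^2/(2w_1)-h(X+W_1)$ by a constant.

Consider the deviation $X'=\mb A\mb BX_1+G$, where $G$ is centered Gaussian with independent coordinates of variance $(1-a^2b^2)q_1$. On carriers with $e_1>0$ we have $G_\alpha=0$, so the deviation does not increase the second term of \eqref{eq:cost}. Hence $D_1\le D(X'+W_1\|\gamma_1)$. On the other hand,
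\[
X'+W_1=\mb A(X_2+\mb BX_1)+G+Z_1
\]
has the law of $\mb AY_2+G'$, where $G'$ is centered Gaussian with independent coordinates of variance
\[
(1-a^2b^2)q_1+\sigma_1^2-a^2\sigma_2^2=V_1-a^2V_2.
\]
This variance is positive by \eqref{eq:weak}. After rescaling the coordinates, Lemma~\ref{lem:contract} gives $D_1\le\eta_1D_2$ with $\eta_1=\max_\alpha a_\alpha^2V_{2\alpha}/V_{1\alpha}<1$. Symmetrically, $D_2\le\eta_2D_1$ with $\eta_2<1$, so $D_1=D_2=0$.

By Cram\'er's theorem, $X_1$ and $X_2$ are Gaussian. Write their covariances as $\diag(q_{k\alpha})+\mb E_k$. Since $Y_k\sim\gamma_k$, we have $\mb E_1=-\mb A\mb E_2\mb A^T$ and $\mb E_2=-\mb B\mb E_1\mb B^T$. As $\|\mb A\mb B\|<1$, both matrices vanish. The equilibrium is therefore determined by its water levels, and $\sum_\alpha q_{k\alpha}=nP_k$.

It remains to show that the water levels are unique. Solving \eqref{eq:wf} gives
\[
q_1=\Big[\min\Big\{w_1-\sigma_1^2,\ \frac{w_1-a^2w_2-(\sigma_1^2-a^2\sigma_2^2)}{1-a^2b^2}\Big\}\Big]_+.
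\]
Suppose that two equilibria have levels $w\ne w'$. After relabeling the equilibria and the users, there is a $\theta>1$ with $w_1'=\theta w_1$ and $w_2'\le\theta w_2$. The formula and \eqref{eq:weak} then give $q_1'\ge\theta q_1$ on every carrier. Summing yields $P_1\ge\theta P_1$, a contradiction.
\end{proof}

\begin{remark}
The same proof covers complex carriers with circular noise: read $a^2,b^2$ as $|a|^2,|b|^2$ and take the auxiliary Gaussian vectors to be circular.
\end{remark}

With more users, the disturbance to be imitated contains third parties' signals, so a user needs enough power to synthesize it.

\begin{theorem}\label{thm:mimo}
For any $K$, $n$ and channel matrices, if $\Gamma_k\ge(1+\sqrt5)/2$ for every user $k$, then $\game$ has a unique Nash equilibrium, and it is Gaussian.
\end{theorem}

\begin{proof}
Let $\Gamma=(1+\sqrt5)/2$, so that $1+1/\Gamma=\Gamma$. At an equilibrium, \eqref{eq:level} gives $P_k\le w_k\le P_k+\sigma_k^2+L_k\le\Gamma P_k$. Consequently,
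\begin{equation}\label{eq:room}
\sigma_k^2+\sum\nolimits_\ell s_{k\ell}w_\ell\le\Gamma(\sigma_k^2+L_k)\le P_k\le w_k.
\end{equation}
Let $W_\ell'$ be copies of the disturbances $W_\ell$, independent of each other and of everything else. Consider the deviation
\[
X'=\sum_{\ell\ne k}\mb C_{k\ell}W_\ell'+G,\qquad
G\sim\gauss\Big(0,\ w_k\mb I-\mb N_k-\sum_{\ell\ne k}w_\ell\mb C_{k\ell}\mb C_{k\ell}^T\Big),
\]
where the covariance is positive semidefinite by \eqref{eq:room}. The resulting output is
\[
\sum\nolimits_{\ell\ne k}\mb C_{k\ell}(X_\ell+W_\ell')+G+Z_k,
\]
and the vectors $X_\ell+W_\ell'$ are \emph{independent} copies of the outputs $Y_\ell$. With $D_k=D(Y_k\|\gauss(0,w_k\mb I))$, Lemmas~\ref{lem:level} and~\ref{lem:contract} give
\[
D_k\le\sum\nolimits_\ell\frac{s_{k\ell}w_\ell}{w_k}\,D_\ell.
\]
By \eqref{eq:room}, the coefficients sum to less than $1$. So all the $D_k$ vanish, and the inputs are Gaussian by Cram\'er's theorem.

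Their covariances $\mb Q_k$ have trace $nP_k$ and satisfy $\mb Q_k+\sum_{\ell\neq k}\mb C_{k\ell}\mb Q_\ell\mb C_{k\ell}^T+\mb N_k=w_k\mb I$. If $\mb E_k$ is the difference of these covariances at two equilibria, then $-\mb E_k$ is the traceless part of $\sum_{\ell\neq k}\mb C_{k\ell}\mb E_\ell\mb C_{k\ell}^T$. In the Frobenius norm, $\|\mb E_k\|_F\le\sum_\ell s_{k\ell}\|\mb E_\ell\|_F$. Since $L_k<P_k$, this forces $\max_k\|\mb E_k\|_F/P_k=0$.
\end{proof}

\subsection{Non-Gaussian Equilibria}

We now take $n=1$, and let $Z_k$ denote standard normal variables. Here the water-filling game is trivial: its only equilibrium is $X_k\sim\gauss(0,P_k)$.

Our constructions rest on one observation. At low SNR, a best response tries to cancel the cumulants $\kappa_4,\kappa_6,\dots$ of a symmetric interference, in this order. It cannot always succeed, because a centered signal of power $P$ has $\kappa_4\ge-2P^2$, with equality only for the binary signal $\pm\sqrt P$. If the gain around a loop exceeds $1$, a binary user receives back more kurtosis than he can cancel, so he stays binary.

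\begin{theorem}\label{thm:strong}
Let $Y_1=X_1+aX_2+Z_1$ and $Y_2=X_2+bX_1+Z_2$ with $|ab|>1$, and let $P_1=p\eps^2$ and $P_2=\eps^2$ with $p>0$ fixed. For every $\delta>0$ and all sufficiently small $\eps$, the game $\game$ has a Nash equilibrium at which
\[
\kappa_4(X_1)>0\qquad\text{and}\qquad\prob\big(|X_2^2/P_2-1|>\delta\big)\le\eps^{12}.
\]
\end{theorem}

The proof is in Appendix~\ref{apx:strong}. Together with Theorem~\ref{thm:two}, it locates the threshold for the symmetric channel.

\begin{corollary}
Consider the real scalar two-user channel with unit noise, common power $P$ and common cross gain $a>0$. If $a<1$, the Gaussian equilibrium is the only one for every $P$. If $a>1$, there are non-Gaussian equilibria for all small $P$.
\end{corollary}

One might now expect uniqueness whenever the loop gains are small. This is false, because users with very different powers and noise levels can convert a small fourth cumulant into a large sixth cumulant, and back.

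\begin{theorem}\label{thm:ring}
Consider the four-user ring $Y_k=X_k+aX_{k-1}+\sigma_kZ_k$ (indices modulo $4$), for which $\rho(\mb S)=a^2$. For every $M\ge1$ there is an $a_0>0$ with the following property. For each $a\in(0,a_0)$, there are powers $P_k$ and noise levels $\sigma_k$ for which $\game$ has a non-Gaussian Nash equilibrium. At this equilibrium, user 1 obtains more than $M$ times his rate at the Gaussian one.
\end{theorem}

The proof is in Appendix~\ref{apx:ring}. The theorem also shows that Theorem~\ref{thm:two} has no analogue for many users unless the powers are restricted.

\begin{corollary}
For all small $a>0$, there is an eight-user real scalar channel with unit noise and cross gains in $\{0,a\}$ which has a non-Gaussian equilibrium for suitable powers.
\end{corollary}

\begin{proof}
Multiply all the signals and noises of the ring by a constant, so that every $\sigma_k>1$. Then replace the noise at receiver $k$ by unit noise plus the signal of a new user, with cross gain $a$ and power $(\sigma_k^2-1)/a^2$. The new users receive no interference, so their best responses are Gaussian.
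\end{proof}

\begin{remark}
These equilibria benefit the users. By the entropy power inequality, a Gaussian input earns at least $\frac12\log(1+2\pi eP_k\,e^{-2h(W_k)})$. This is at least the rate at the Gaussian equilibrium, and strictly more when $W_k$ is not Gaussian. The equilibria also persist if users may code over blocks. Indeed, by subadditivity of entropy and concavity in the power, an i.i.d.\ input is a best response to i.i.d.\ interference.
\end{remark}

\section{Convergence to Equilibrium}

In a flat channel, the cost of imitation does not depend on the laws being imitated. This improves the constant of Theorem~\ref{thm:mimo}, and it makes the argument work away from equilibrium.

We consider \emph{totally asynchronous best responses}, the analogue for input laws of the algorithm in \cite{SPB-it}. At each time $t=1,2,\dots$, some users switch to a best response against possibly outdated strategies of the others. Every user updates infinitely often, and the dates of the strategies to which he responds tend to infinity with $t$. To update, a user needs to know only the law of the disturbance at his own receiver.

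\begin{theorem}\label{thm:flat}
Suppose that the channel is flat and that, for every user $k$,
\begin{equation}\label{eq:flat}
\sum\nolimits_\ell s_{k\ell}L_\ell\le P_k\qquad\text{and}\qquad
\sum\nolimits_\ell s_{k\ell}(\sigma_\ell^2+L_\ell)<\sigma_k^2+P_k.
\end{equation}
Then $X_k\sim\gauss(0,P_k\mb I)$ is the only Nash equilibrium of $\game$, and totally asynchronous best responses converge to it from every initial profile. Condition \eqref{eq:flat} holds in each of the following cases:
\begin{enumerate}
\item[\emph{a})] $\Gamma_k\Gamma_\ell\ge1$ whenever $s_{k\ell}>0$, and in particular if all SINRs are at least $1$;
\item[\emph{b})] all users have the same power and noise level, and $\sum_\ell s_{k\ell}<1$ for all $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $V_k=P_k+\sigma_k^2+L_k$ and $\gamma_k=\gauss(0,V_k\mb I)$. The second inequality in \eqref{eq:flat} says that $\eta=\max_k\sum_\ell s_{k\ell}V_\ell/V_k<1$.

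Let $\strat_k^0$ be the set of centered laws with full power, and let $\strat_k^{m+1}$ be the set of best responses to opponents playing in the sets $\strat_\ell^m$. Every best response lies in $\strat_k^0$, so these sets decrease with $m$. Let $\delta_m$ be the supremum of $D(X_k+W_k\|\gamma_k)$ over all users $k$, all opponents' laws in $\strat_\ell^m$ and all best responses $X_k$ to them. Then $\delta_0\le\max_k\frac n2\log(V_k/\sigma_k^2)$. We claim that
\begin{equation}\label{eq:rate}
\delta_{m+1}\le\eta\,\delta_m.
\end{equation}

Indeed, let $X_\ell\in\strat_\ell^{m+1}$ for $\ell\ne k$. Each $X_\ell$ is a best response to some disturbance $U_\ell+Z_\ell$, with $\E|U_\ell|^2=nL_\ell$ and $D(X_\ell+U_\ell+Z_\ell\|\gamma_\ell)\le\delta_m$. Take all these vectors to be independent, and let
\[
X'=\sum\nolimits_{\ell\ne k}\mb C_{k\ell}U_\ell+G,
\]
where $G$ is white Gaussian with variance $P_k-\sum_\ell s_{k\ell}L_\ell\ge0$. Then $X'\in\strat_k^0$. Moreover, $X'+W_k$ has the law of $\sum_{\ell\ne k}\mb C_{k\ell}(X_\ell+U_\ell+Z_\ell)+G'$, where $G'$ is white Gaussian with variance $V_k-\sum_\ell s_{k\ell}V_\ell>0$. Lemma~\ref{lem:contract} gives $D(X'+W_k\|\gamma_k)\le\eta\delta_m$. On $\strat_k^0$, maximizing the output entropy is the same as minimizing this divergence, so \eqref{eq:rate} follows.

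We now pass from outputs to inputs. Let $\cL_k$ be the set of limits of sequences of laws taken from $\strat_k^m$ with $m\to\infty$. These limits are centered and lie in $\strat_k$. By \eqref{eq:rate}, Pinsker's inequality and compactness, for each $X_k\in\cL_k$ there are $X_\ell\in\cL_\ell$ such that $X_k+\sum_{\ell\ne k}\mb C_{k\ell}X_\ell+Z_k\sim\gamma_k$. By Cram\'er's theorem, $\cL_k$ consists of Gaussian laws. If $d_k$ is the supremum of $\|\mb Q-P_k\mb I\|$ over their covariances $\mb Q$, the same relation gives $d_k\le\sum_\ell s_{k\ell}d_\ell$. Since $\eta<1$, we get $\max_kd_k/V_k=0$, so $\cL_k=\{\gauss(0,P_k\mb I)\}$.

An equilibrium lies in $\prod_k\strat_k^m$ for every $m$, so it is unique. By induction on $m$, an asynchronous sequence eventually stays in $\prod_k\strat_k^m$, so it converges.

Finally, in case \emph{a}) we have $\sigma_\ell^2+L_\ell=P_\ell/\Gamma_\ell\le\Gamma_kP_\ell$ whenever $s_{k\ell}>0$. Hence $\sum_\ell s_{k\ell}(\sigma_\ell^2+L_\ell)\le\Gamma_kL_k<P_k$, which gives \eqref{eq:flat}. In case \emph{b}), every $L_\ell$ is less than the common power, and \eqref{eq:flat} is immediate.
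\end{proof}

\section{Conclusions}

We have examined whether the Gaussian codebooks assumed in water-filling games follow from selfish behavior. They do for two users in a parallel channel with weak interference, and for any number of users whose worst-case SINRs are at least a constant that does not depend on the size of the network. In these regimes, no non-Gaussian signaling scheme is an exact equilibrium. Outside them, non-Gaussian equilibria can exist, even when the spectral radius of the interference matrix is arbitrarily small.

Several cases remain open. For two users, we do not know whether strong interference produces non-Gaussian equilibria at every SNR, or whether $|ab|<1$ excludes them at all powers when only one cross link is weak. We do not claim that the SINR thresholds of Theorems~\ref{thm:mimo} and~\ref{thm:flat} are optimal. It would also be interesting to know whether the replicator dynamics used in \cite{MBML} converge when they are run on input laws.

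\appendix

\section{Best Responses at Low SNR}\label{apx:low}

In the appendices all variables are real, $Z$ is standard normal, and $\He_j$ are the monic Hermite polynomials. We use the bounded Lipschitz distance $d$, which metrizes weak convergence and has convex balls. We call $X$ \emph{$B$-subgaussian} if $\E e^{X^2/B}\le2$, and we put $\Delta(Y)=\frac12\log(2\pi e\var Y)-h(Y)$. For symmetric $X$ with variance $P$, the cumulants
\[
\kappa_4(X)=\E X^4-3P^2,\qquad \kappa_6(X)=\E X^6-15P\,\E X^4+30P^3
\]
are additive under independent sums. By concavity, symmetric interference always admits a symmetric best response.

The use of Hermite expansions and moment matching below follows \cite{AZ,WV}. To apply them to exact best responses, we first need to control tails.

\begin{lemma}\label{lem:tail}
Let $W=U+Z$, where $U$ is centered and $\E U^2\le B$. There is a constant $C$, depending only on $B$, such that the following hold.
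\begin{enumerate}
\item[\emph{a})] For every input $X$ and every $x$, $\ \E\varphi(x+W)\le C-\log\prob(|X-x|\le1)$.
\item[\emph{b})] Every best response with power $P\le B$ is $C$-subgaussian.
\item[\emph{c})] If $U$ is subgaussian, the best response is unique.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\prob(|U|\le\sqrt{2B})\ge1/2$, we have
\[
f(y)\ge\tfrac12(2\pi)^{-1/2}\,\prob(|X-x|\le1)\exp\big(-\tfrac12(|y-x|+1+\sqrt{2B})^2\big),
\]
which gives \emph{a}). At a support point $x$ of a best response, Lemmas~\ref{lem:kkt} and~\ref{lem:level} give
\[
\E\varphi(x+W)-x^2/(2w)=h(Y)-P/(2w)\ge-1/2,\qquad w\le1+2B.
\]
So $\prob(|X-x|\le1)\le C'e^{-x^2/(2+4B)}$, and \emph{b}) follows by summing over the unit intervals that meet the support. For \emph{c}), the output law is unique by strict concavity of entropy. The characteristic function of $W$ is entire, so its zeros are isolated. The output law therefore determines the input law.
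\end{proof}

\begin{lemma}\label{lem:hermite}
\emph{a}) Let $Y$ be symmetric with $\E Y^{12}<\infty$ and $\Delta(Y)<\infty$, and let $\hat Y=Y/\sqrt{\var Y}$. Then, for $j=4,6$,
\[
\kappa_j(\hat Y)^2\le\tfrac23\big(2\,j!+\E\He_j(\hat Y)^2\big)\,\Delta(Y).
\]
\emph{b}) Let $S$ be symmetric and $B$-subgaussian, with $\kappa_4(S)=0$. Then, as $\eps\to0$,
\[
\Delta(\eps S+Z)\le\frac{\kappa_6(S)^2}{2\cdot6!}\,\eps^{12}+O(\eps^{14}),
\]
with a constant that depends only on $B$.
\end{lemma}

\begin{proof}
Let $g$ be the density of $\hat Y$ with respect to $\gamma$. Then
\[
\Delta(Y)=\int(g\log g-g+1)\,d\gamma,\qquad \kappa_j(\hat Y)=\int(g-1)\He_j\,d\gamma\quad(j=4,6).
\]
Part \emph{a}) follows from Cauchy--Schwarz and the inequality $(g-1)^2\le\frac23(2+g)(g\log g-g+1)$, known from the proof of Pinsker's inequality.

For \emph{b}), expand $e^{-z^2\var S/2}\,\E e^{zS}=\sum_j\mu_jz^j$. This function is even and entire, with $\mu_0=1$, $\mu_2=\mu_4=0$ and $\mu_6=\kappa_6(S)/6!$. Its modulus is at most $2e^{B|z|^2}$, so Cauchy's estimate gives $|\mu_j|\le C^j/\sqrt{j!}$. Hypercontractivity gives $\|\He_j\|_{L^3(\gamma)}\le2^{j/2}\sqrt{j!}$ \cite[Ch.~5]{Ja}.

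Let $Y=\eps S+Z$ and $t=\eps/\sqrt{\var Y}\le\eps$. For small $\eps$, the series $\sum_j\mu_jt^j\He_j$ converges in $L^3(\gamma)$. It equals $g$, because the two functions have the same integral against $e^{zy}\,d\gamma(y)$ for all complex $z$. Thus
\[
\|g-1\|_2^2=t^{12}\kappa_6(S)^2/6!+O(\eps^{16}),\qquad\|g-1\|_3=O(\eps^6).
\]
We conclude with the inequality $g\log g-g+1\le\frac12(g-1)^2+\frac12|g-1|^3$.
\end{proof}

Given $P$ and a symmetric $U$ with $\kappa_4(U)\le2P^2$, put $s^2=3P-\kappa_4(U)/P\ge P$. Let $T_U$ take the values $\pm s$ with probability $P/(2s^2)$ each, and the value $0$ otherwise. It has variance $P$ and satisfies $\kappa_4(T_U)=-\kappa_4(U)$.

\begin{lemma}\label{lem:match}
Fix $P$ and $B$. Let $U$ be symmetric and $B$-subgaussian with $\kappa_4(U)\le2P^2$, and let $X$ be the best response with power $P$ to $U+\sigma Z$. As $\sigma\to\infty$:
\begin{enumerate}
\item[\emph{a})] $\kappa_4(X)+\kappa_4(U)\to0$, uniformly in $U$;
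\item[\emph{b})] $d(X,T_U)\to0$, uniformly over those $U$ with $\kappa_6(T_U)+\kappa_6(U)\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The best response is unique, and hence symmetric. Put $\eps=1/\sigma$ and $Y=\eps(X+U)+Z$. Comparing $X$ with $T_U$ and using Lemma~\ref{lem:hermite}\emph{b}, we get
\[
\Delta(Y)\le\frac{\kappa_6(T_U+U)^2}{2\cdot6!}\,\eps^{12}+O(\eps^{14}).
\]
By Lemma~\ref{lem:tail}\emph{b}, applied to $\eps X$, every moment of $Y$ is bounded. Since $Y\to Z$ in law, $\E\He_j(\hat Y)^2\to j!$ uniformly in $U$. Lemma~\ref{lem:hermite}\emph{a} now gives
\[
\kappa_4(X+U)=O(\eps^2),\qquad|\kappa_6(X+U)|\le|\kappa_6(T_U+U)|+o(1).
\]
The first relation proves \emph{a}). Under the hypothesis of \emph{b}), the second gives $\kappa_6(X)\le\kappa_6(T_U)+o(1)$, and so $\E X^6\le\E T_U^6+o(1)$. The second moments of $X$ and $T_U$ agree and their fourth moments differ by $o(1)$. Therefore
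\[
\E[X^2(X^2-s^2)^2]\le\E[T_U^2(T_U^2-s^2)^2]+o(1)=o(1).
\]
Along any sequence on which $s$ and the law of $X$ converge, the limit law is thus symmetric, has variance $P$ and is supported on $\{0,\pm\lim s\}$. It coincides with the limit of $T_U$, and \emph{b}) follows by compactness.
\end{proof}

\section{Proof of Theorem~\ref{thm:strong}}\label{apx:strong}

We will find two compact convex sets of laws, each of which contains a best response to every element of the other. Decreasing $\delta$ if necessary, assume that $\delta<1$ and
\[
c_0=2a^4b^4(1-\delta^2)-2>0.
\]
Write $X_k=\eps\xi_k$, and define the following sets of \emph{symmetric} laws:
\begin{align*}
\cC_1&=\big\{\xi:\ \E\xi^2=p,\ \ \E\xi^6\le M_0,\ \ \kappa_4(\xi)\ge2a^4(1-\delta^2)\big\},\\
\cC_2&=\big\{\xi:\ \E\xi^2=1,\ \ \E\big[(1+\xi^{12})\mb 1\{|\xi^2-1|>\delta\}\big]\le\eps^{12}\big\}.
\end{align*}
The constant $M_0$ is chosen in Step~1. Both sets are convex and compact, and $\cC_2$ contains the binary law. All the estimates below are uniform over these sets, and $\eps$ is taken small enough.

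\subsection*{Step 1: the response of user 1}
Let $\xi_2\in\cC_2$, and let $\xi^\circ$ be $\xi_2$ conditioned on $|\xi_2^2-1|\le\delta$. Then $\xi^\circ$ is bounded, has variance $1+O(\eps^{12})$ and satisfies $\kappa_4(\xi^\circ)<0$. Let $T=T_{a\xi^\circ}$, with power $p$. By Lemma~\ref{lem:hermite}\emph{b},
\[
\Delta(\eps(T+a\xi^\circ)+Z)=O(\eps^{12}).
\]
The conditioning removes a mass of at most $\eps^{12}$. Since entropy is concave and every output has entropy at least $h(Z)>0$, the same bound holds with $\xi_2$ in place of $\xi^\circ$.

A symmetric best response $\eps\xi_1$ therefore has $\Delta(Y_1)=O(\eps^{12})$. The twelfth moment of $Y_1$ is bounded, by Lemma~\ref{lem:tail}\emph{b} and the definition of $\cC_2$. Lemma~\ref{lem:hermite}\emph{a} then gives
\[
\kappa_4(\xi_1)=-a^4\kappa_4(\xi_2)+O(\eps^2),\qquad\kappa_6(\xi_1)=-a^6\kappa_6(\xi_2)+O(1).
\]
Hence $\E\xi_1^6$ is bounded by a constant, which we take as $M_0$. Also, $\kappa_4(\xi_2)=\E(\xi_2^2-1)^2-2\le\delta^2-2+O(\eps^{12})$. It follows that $\xi_1\in\cC_1$.

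\subsection*{Step 2: an auxiliary problem for user 2}
Let $\xi_1\in\cC_1$, $U=\eps b\xi_1$ and $W=U+Z$. Let $X$ be a symmetric maximizer of $h(X+W)$ subject to
\begin{equation}\label{eq:aux}
\E X^2\le\eps^2,\qquad\E X^6\le\eps^5.
\end{equation}
We will show that the second constraint is slack. The optimal value is concave and nondecreasing in the two bounds. So there are $\lambda,\tau\ge0$ such that $X$ maximizes $h(X+W)-\E\pi(X)$ among laws with finite sixth moment, where $\pi(x)=\lambda x^2+\tau x^6$. By Lemma~\ref{lem:kkt}, every support point of $X$ is a global minimizer of
\[
\Psi(x)=\pi(x)-\E\varphi(x+W).
\]

\subsection*{Step 3: expansion of $\Psi$}
Let $S=X+U$. We have $\E S^2=O(\eps^2)$ and $\E S^6=O(\eps^5)$, and hence $\E S^4=O(\eps^{7/2})$. Let $\tilde\E$ denote expectation with the law of $S$ reweighted by $e^{-S^2/2}$ and normalized. Put $m_j=\tilde\E S^j$ and $\kappa=m_4-3m_2^2$. Since $\kappa_4(X)\ge-2\eps^4$ and $\xi_1\in\cC_1$, we have $\kappa_4(S)\ge c_0\eps^4$. Therefore
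\begin{equation}\label{eq:kappa}
\kappa=\kappa_4(S)+O(\eps^5)\ge c_0\eps^4/2.
\end{equation}
By symmetry, $\varphi(y)=\varphi(0)+y^2/2-F(y)$, where $F(y)=\log\tilde\E\cosh(yS)$. We claim that the remainder $R(y)=F(y)-m_2y^2/2-\kappa y^4/24$ satisfies
\begin{equation}\label{eq:rem}
-C\eps^5y^6\le R(y)\le\min\big\{C\eps^5y^6e^{y^2/2},\ 1+y^2/2\big\}\qquad\text{for all }y.
\end{equation}

To see this, put $A_2=m_2y^2/2$ and $A_4=m_4y^4/24$, so that $R=F-(A_2-A_2^2/2+A_4)$. The inequalities $\log(1+t)\ge t-t^2/2$ and $\log(1+t)\ge t-t^{3/2}$ for $t\ge0$ give
\[
F\ge\log(1+A_2)+\log\Big(1+\frac{A_4}{1+A_2}\Big)\ge A_2-\frac{A_2^2}2+A_4-A_2A_4-A_4^{3/2}.
\]
This proves the lower bound. For the upper bounds, note that $\cosh(yS)e^{-S^2/2}\le e^{y^2/2}$. This gives $R\le F\le1+y^2/2$. With Taylor's formula, it also gives
\[
F\le\log(1+A_2)+A_4+C\eps^5y^6e^{y^2/2},
\]
and \eqref{eq:rem} follows from $\log(1+A_2)\le A_2-A_2^2/2+A_2^3/3$.

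Let $r(x)=\E R(x+W)$. This function is smooth and even, and $r^{(j)}(x)=\E[R(x+U+Z)\He_j(Z)]$. Put $\Lambda=(\log(1/\eps))^{2/3}$, and let $|x|\le2$ and $0\le j\le4$. Since $|R(y)|\le C(1+y^6)$ and $\E U^6=O(\eps^6)$, the events $|U|>1$ and $|Z|>\Lambda$ contribute $O(\eps^6)$ to $r^{(j)}(x)$. Outside these events $|x+U|\le3$, and \eqref{eq:rem} bounds the contribution by
\[
C\eps^5\int_{-\Lambda}^{\Lambda}(1+|z|)^{10}e^{3|z|}\,dz=\eps^{5-o(1)}.
\]
Together with the lower bound in \eqref{eq:rem}, this yields
\begin{equation}\label{eq:r}
|r^{(j)}(x)|\le\eps^{9/2}\quad(|x|\le2,\ j\le4),\qquad r(x)\ge-\eps^{9/2}\quad(|x|\le\Lambda).
\end{equation}
As $W$ is symmetric, there are constants $\beta_0,\beta_1$ such that, with $g(u)=r(\sqrt u)$,
\[
\psi(u):=\Psi(\sqrt u)=\beta_0+\beta_1u+\frac{\kappa}{24}u^2+\tau u^3+g(u).
\]

\subsection*{Step 4: the support of $X$}
For $u=x^2$, we have $g'(u)=r'(x)/(2x)$ and $g''(u)=(4x^3)^{-1}\int_0^xt\,r'''(t)\,dt$. Since $r$ is even, \eqref{eq:r} shows that $|g|$, $|g'|$ and $|g''|$ are at most $\eps^{9/2}$ on $[0,4]$. By \eqref{eq:kappa}, $\psi$ is strictly convex there.

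The law of $X$ has a support point $x_0$ with $u_0=x_0^2\le\eps^2$. This $u_0$ is the only minimizer of $\psi$ in $[0,4]$, and $\psi'(u_0)\ge0$. For $4\le u\le\Lambda^2$, convexity of $u^3$ and \eqref{eq:r} give
\begin{align*}
\psi(u)-\psi(u_0)&\ge\frac{\kappa}{24}(u-u_0)^2+g(u)-g(u_0)-g'(u_0)(u-u_0)\\
&\ge\frac{\kappa}{3}-(2+\Lambda^2)\eps^{9/2}>0.
\end{align*}
Hence $\pm x_0$ are the only support points in $[-\Lambda,\Lambda]$.

We next bound the remaining mass. Since $\Psi(2)\ge\Psi(x_0)$, the expansion of Step~3 gives
\[
\pi(2)-\pi(x_0)\ge\E\varphi(2+W)-\E\varphi(x_0+W)=2-o(1)\ge1.
\]
As $\pi$ is convex in $x^2$, it follows that $\pi(x)-\pi(x_0)\ge(x^2-x_0^2)/4$ for $|x|\ge2$. At a support point $x$ we have $\Psi(x)=\Psi(x_0)$, and $\varphi\ge0$, so $\E\varphi(x+W)\ge\pi(x)-\pi(x_0)$. By Lemma~\ref{lem:tail}\emph{a}, $\prob(|X-x|\le1)\le Ce^{-x^2/4}$ at every support point with $|x|\ge2$. Summing over unit intervals, we obtain
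\begin{equation}\label{eq:far}
\E\big[X^{12}\mb 1\{|X|>\Lambda\}\big]\le Ce^{-\Lambda^2/5},
\end{equation}
which is smaller than every power of $\eps$.

In particular $\E X^6=O(\eps^6)$, so the second constraint in \eqref{eq:aux} is slack. By concavity, $X$ is optimal among all laws of power at most $\eps^2$ with finite sixth moment. By truncation and Lemma~\ref{lem:cont}, it is a best response. It therefore has full power, so $x_0^2/\eps^2\to1$, and \eqref{eq:far} shows that $X/\eps\in\cC_2$.

\subsection*{Step 5: the equilibrium}
By Glicksberg's theorem, the game restricted to $\cC_1\times\cC_2$ has an equilibrium. Each set contains an unrestricted best response to every element of the other, so this is also an equilibrium of $\game$. It has the stated properties by the definition of the two sets. \qed

\section{Proof of Theorem~\ref{thm:ring}}\label{apx:ring}

Let $T_0$ take the values $\pm\sqrt3$ with probability $1/6$ each, and the value $0$ otherwise. It has unit variance and $\kappa_4(T_0)=0$. We will follow an interference close to $T_0$ around the ring. User 1 answers it with a positive fourth cumulant, and user 2 reverses the sign. User 3 has so little power that he can reverse it again only by creating a very large sixth cumulant. This forces user 4 back to a three-point law, however small $a$ is. Throughout, Lemma~\ref{lem:tail} is applied after dividing by the relevant noise level.

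\subsection*{User 1}
Put $\sigma_1^2=1/(2M)$ and $W=T_0+\sigma_1Z$. Let $\varphi_W$ be minus the logarithm of the density of $W$, and let
\[
H(x)=D(W+x\|W)=\E\varphi_W(x+W)-h(W).
\]
We have $\varphi_W''(y)=\sigma_1^{-2}-\sigma_1^{-4}\var(T_0\,|\,W=y)$, which is bounded, continuous and less than $2M$. Since $H(0)=H'(0)=0$, there is an $\eta>0$ such that
\[
H(x)\le Mx^2-\eta x^2\,\mb 1\{|x|\le1\}\qquad\text{for all }x.
\]
As $T_0$ is bounded, $\varphi_W(y)=My^2+O(1+|y|)$, so $H(x)/x^2\to M$ as $|x|\to\infty$.

By Verd\'u's formula for capacity per unit cost \cite{Ve}, the best rate at power $P$, divided by $P$, tends to $\sup_{x\neq0}H(x)/x^2=M$ as $P\to0$. The best response $X$ therefore satisfies
\[
(M-o(1))P=I(X;X+W)\le\E H(X)\le MP-\eta\,\E[X^2\mb 1\{|X|\le1\}].
\]
It follows that $\E X^4\ge\E[X^2\mb 1\{|X|>1\}]=(1-o(1))P$. Fix $P_1$ so small that the rate exceeds $MP_1/2$ and $c:=\kappa_4(X)>0$.

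We now perturb $T_0$. Best responses to centered interference of power at most $1$ are uniformly subgaussian, and they converge to the unique best response above as the interference converges to $T_0$. So there is a $\delta>0$ with the following property: if $U$ is symmetric, $\E U^2\le1$ and $d(U,T_0)\le\delta$, then every best response $X_1$ to $U+\sigma_1Z$ earns more than $MP_1/2$ and satisfies
\[
c/2\le\kappa_4(X_1)\le2c.
\]

None of these choices involves $a$. Choose $a_0\le1$ such that $8ca_0^{16}\le1$, and such that every symmetric three-point law with unit variance and $-8ca_0^{16}\le\kappa_4\le0$ lies within $\delta/2$ of $T_0$. Fix $a\in(0,a_0)$ and put $P_4=a^{-2}$.

Let $X_4$ be any symmetric subgaussian law with variance $P_4$ and $d(aX_4,T_0)\le\delta$. Let $X_1,X_2,X_3,X_4'$ be the successive best responses around the ring. By Lemma~\ref{lem:tail}, each of them is unique, symmetric and subgaussian. Its subgaussian constant depends only on $a$, on its owner's power and noise level, and on the power of the preceding user. We can therefore choose the remaining parameters one at a time, uniformly in $X_4$.

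\subsection*{User 2}
Put $P_2=\sqrt c$, so that $\kappa_4(aX_1)\le2P_2^2$. By Lemma~\ref{lem:match}\emph{a}, we can choose $\sigma_2$ so large that
\[
a^4c/4\le-\kappa_4(X_2)\le4a^4c.
\]

\subsection*{User 3}
Put $c'=a^8c/8$, and choose $P_3$ so small that $a^6c'(c'/P_3-15P_3)\ge45P_4^3$. Since $\kappa_4(aX_2)<0$, Lemma~\ref{lem:match}\emph{a} applies, and we can choose $\sigma_3$ so large that
\[
c'\le\kappa_4(X_3)\le8a^8c.
\]
By Cauchy--Schwarz, $\E X_3^6\ge(\E X_3^4)^2/P_3$. As $\E X_3^4\ge c'$, we get
\[
\kappa_6(aX_3)\ge a^6\,\E X_3^4\,\big(\E X_3^4/P_3-15P_3\big)\ge45P_4^3.
\]

\subsection*{User 4}
The interference $U=aX_3$ satisfies $0<\kappa_4(U)\le8ca^{12}\le2P_4^2$, so the law $T_U$ with power $P_4$ is defined. By the choice of $a_0$, we have $d(aT_U,T_0)\le\delta/2$. Moreover, $\E T_U^4\le3P_4^2$, so $\kappa_6(T_U)\ge-45P_4^3\ge-\kappa_6(U)$. By Lemma~\ref{lem:match}\emph{b}, we can choose $\sigma_4$ so large that $d(aX_4',T_0)\le\delta$.

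\subsection*{Closing the ring}
All the parameters are now fixed. Choose $B$ so large that $T_0/a$ and all the responses $X_4'$ are $B$-subgaussian. Let $\cC$ be the set of symmetric $B$-subgaussian laws $X_4$ with variance $P_4$ and $d(aX_4,T_0)\le\delta$. It is nonempty, convex and compact.

The map $X_4\mapsto X_4'$ sends $\cC$ into itself. It is continuous, because it is single-valued and has a closed graph. By the Schauder--Tychonoff theorem it has a fixed point, and the corresponding profile $(X_1,\dots,X_4)$ is a Nash equilibrium.

This equilibrium is not Gaussian, since $\kappa_4(X_1)>0$. It gives user 1 a rate greater than $MP_1/2$, whereas the Gaussian equilibrium gives him $\frac12\log(1+P_1/(1+\sigma_1^2))\le P_1/2$. \qed

\begin{thebibliography}{99}

\bibitem{AZ} E.~Abbe and L.~Zheng, ``A coordinate system for Gaussian networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012. arXiv:1002.2271.

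\bibitem{BT} R.~A. Berry and D.~N.~C. Tse, ``Shannon meets Nash on the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011. arXiv:1007.1756.

\bibitem{CV} R.~S. Cheng and S.~Verd\'u, ``On limiting characterizations of memoryless multiuser capacity regions,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.

\bibitem{Cr} H.~Cram\'er, ``\"Uber eine Eigenschaft der normalen Verteilungsfunktion,'' \emph{Math. Z.}, vol.~41, 1936.

\bibitem{DCT} A.~Dembo, T.~M. Cover, and J.~A. Thomas, ``Information theoretic inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, 1991.

\bibitem{DTD} A.~Dytso, D.~Tuninetti, and N.~Devroye, ``Interference as noise: friend or foe?'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

\bibitem{Gl} I.~L. Glicksberg, ``A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points,'' \emph{Proc. Amer. Math. Soc.}, vol.~3, 1952.

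\bibitem{Ja} S.~Janson, \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{LP} Z.-Q. Luo and J.-S. Pang, ``Analysis of iterative waterfilling algorithm for multiuser power control in digital subscriber lines,'' \emph{EURASIP J. Appl. Signal Process.}, 2006.

\bibitem{MBML} P.~Mertikopoulos, E.~V. Belmega, A.~L. Moustakas, and S.~Lasaulce, ``Dynamic power allocation games in parallel multiple access channels,'' in \emph{Proc. ValueTools}, 2011. arXiv:1011.5610.

\bibitem{SPB-it} G.~Scutari, D.~P. Palomar, and S.~Barbarossa, ``Asynchronous iterative water-filling for Gaussian frequency-selective interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008. Footnotes numbered as in arXiv:0801.2480.

\bibitem{SPB-jsac} G.~Scutari, D.~P. Palomar, and S.~Barbarossa, ``Competitive design of multiuser MIMO systems based on game theory: a unified view,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~26, 2008.

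\bibitem{Sm} J.~G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Inform. Control}, vol.~18, 1971.

\bibitem{Ve} S.~Verd\'u, ``On channel capacity per unit cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, 1990.

\bibitem{WV} Y.~Wu and S.~Verd\'u, ``The impact of constellation cardinality on Gaussian channel capacity,'' in \emph{Proc. 48th Allerton Conference}, 2010.

\bibitem{YGC} W.~Yu, G.~Ginis, and J.~M. Cioffi, ``Distributed multiuser power control for digital subscriber lines,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~20, 2002.

\end{thebibliography}

\end{document}
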